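# Optimal Regret for the Gambler's Ruin Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret in the Gambler's Ruin Bandit Problem (GRBP) of Akbarzadeh and Tekin. Their algorithm has logarithmic regret in one region of the parameter space and bounded regret in the other, provided that it is tuned using the unknown distance to the boundary between the regions. We give an algorithm whose only input is the goal state $G$. For every initial distribution $q$ and every horizon $T$, it attains the minimax regret up to a universal constant. We show that this regret has order $\min\{\kappa T,\sqrt{\kappa T}\}$, where
$$\kappa=\max_{1\le k<G}\ \frac1k\sum_{s\le k}q(s)\Big(1-\frac sG\Big).$$
For a uniform initial state and $T\ge G$, the order is $\sqrt{T/G}$, so learning becomes easier as the state space grows. The same algorithm attains the optimal leading constant in the logarithmic region. In the bounded region, it reduces the dependence on the gap $\Delta$ from at least $\Delta^{-2}$ to the optimal $\Delta^{-1}$.

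## I. Introduction

A multi-armed bandit allows one decision per round, but many applications call for several. A patient, for instance, may receive a conservative treatment repeatedly before a physician decides on surgery. Akbarzadeh and Tekin [1] introduced the GRBP to model this situation. Each round is played on the states $0,\dots,G$ and is won if it ends in $G$. A *continuation action* $C$ makes one step of a random walk, upward with probability $p$. A *terminal action* $F$ ends the round and wins with probability $f$. Both probabilities are unknown.

Let $b$ be the probability that the walk started in state 1 reaches $G$ before $0$, and put $\Delta=|f-b|$. The optimal policy takes $C$ above state 1, and takes $F$ in state 1 when $f\ge b$. Following [1], we call $\{f<b\}$ the *exploration region* and $\{f>b\}$ the *no-exploration region*.

The main result of [1] (Theorem 3 there) concerns GETBE, an algorithm that forces $\gamma\log T$ trials of $F$. Let $\delta\le\Delta$ be the Euclidean distance from $(p,f)$ to the boundary between the regions, and let $h$ be the probability that a round's walk reaches state 1. The theorem assumes $q(1)<1$, and its condition on $\gamma$ implies $\gamma>6/(h\delta^2)$. In the exploration region it bounds the regret by $\lceil\gamma\log T\rceil$ plus a constant. In the no-exploration region it bounds the regret by a constant larger than $6/\delta^2$. No single $\gamma$ meets the condition on all instances.

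Our contributions are as follows. All upper bounds hold for one algorithm, which knows none of $p,f,q,T$.

- We show that the minimax regret is $\Theta(\min\{\kappa T,\sqrt{\kappa T}\})$, with universal constants, for every $G$, $q$ and $T$.
- In the exploration region, we reduce the coefficient of $\log T$ from more than $6/(h\Delta^2)$ to the optimal $\Delta/\mathrm{kl}(f,b)\le1/(2\Delta)$. We also prove the finite-time bound $O\big((b/\Delta)\log(1+hT\Delta^2/b)\big)$.
- In the no-exploration region, we bound the regret at all horizons by $O\big((f/\Delta)\log(1+1/\varepsilon)\big)$, where $\varepsilon=1-q(1)$. We show that the factor $f/\Delta$ cannot be improved in general.
- We find the exact leading constant in the transition from bounded to logarithmic regret as $\varepsilon\to0$. This includes the case $\varepsilon=0$, which [1] excludes.

Section II reviews earlier work and Section III sets up the problem. Section IV studies the decision boundary. Section V contains the algorithm, its analysis and the lower bounds. Section VI evaluates the bounds on examples, and Section VII concludes.

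## II. Related Work

### A. Gambler's Ruin Problem

The hitting probabilities and expected durations used below are classical [3]. The GRBP, the form of its optimal policy and the distinction between its two regions are due to [1]; see also the thesis [2]. We know of no earlier minimax result for this problem.

### B. MDPs

Graves and Lai [4] characterized the optimal logarithmic regret in parametrized controlled Markov chains. Our constant in the exploration region is the one that their theory predicts. Minimax bounds are known for tabular stochastic shortest path problems [5] and finite-horizon MDPs [6]. They treat transitions from different states as unrelated, and they grow with the number of states. Moreover, Theorem 2 shows that a worst-case bound for the GRBP that does not depend on $q$ cannot be of smaller order than $\sqrt T$.

### C. Multi-armed Bandits

Our indices are KL upper confidence bounds [7], [8], [9], and Lemma 4 adapts the peeling argument of [9]. Confidence levels that depend on the ratio of time to sample size go back to Lai [8]. Audibert and Bubeck [10] used them to obtain minimax optimality, and Ménard and Garivier [11] to obtain minimax and asymptotic optimality together.

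For structured bandits, Lattimore and Munos [12] showed that optimism can give bounded regret. Combes et al. [13] attained the asymptotic constant using forced sampling, which rules out bounded regret. For finite hypothesis classes, Jun and Zhang [14] combined bounded regret with asymptotic optimality up to a constant factor.

The closest work to our bounded-regret result is by Degenne, Garcelon and Perchet [15]. They showed that free observations arriving at rate $\varepsilon$ lead to regret of order $\log(1/\varepsilon)/\Delta$, up to constants and further logarithmic terms. We borrow their idea of proving a lower bound at an earlier horizon and then using monotonicity. Our testing arguments also follow [16], [17].

The new difficulty in the GRBP is that one decision produces a random number of observations, whose distribution and value depend on the unknown drift. Lemmas 2, 3 and 5 control these effects uniformly in $G$.

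## III. Problem Formulation

### A. Definition of the GRBP

Let $G\ge3$ and $p,f\in(0,1)$. The parameters $p$ and $f$ are called $p^C$ and $p^F$ in [1], where $G\ge3$ follows from $q(1)<1$. Round $\rho$ starts in a state $s^\rho$, drawn independently from a distribution $q$ on $\{1,\dots,G-1\}$. Action $C$ moves from $s$ to $s+1$ with probability $p$, and to $s-1$ otherwise. Action $F$ moves to $G$ with probability $f$, and to $0$ otherwise. The round ends in $G$ with reward 1, or in $0$ with reward 0. All transitions are observed.

We write $\mathrm{kl}$ for the Bernoulli relative entropy. The notation $x\lesssim y$ means that $x\le cy$ for a universal constant $c$. We put $\varepsilon=1-q(1)$, with $1/0=\infty$. The standard inequalities (A1)–(A5) are listed in the Appendix.

### B. Value Functions and the Optimal Policy

Put $r=(1-p)/p$ and $S_k=\sum_{i=0}^{k-1}r^i$. Define
$$b=B(p)=\frac1{S_G},\qquad h_s=\frac{r^{s-1}S_{G-s}}{S_{G-1}},\qquad h=\sum_s q(s)h_s .$$
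Here $h_s$ is the probability that the walk from $s$ hits 1 before $G$. The function $B$ extends to an increasing bijection of $[0,1]$. Since $b=1-r+r^Gb$,
$$\max\{1/G,\,1-r\}\le b\le 1/G+1-r\qquad\text{if }r\le1. \tag{1}$$

Let $m$ be the expected time for the walk from 1 to hit $\{0,G\}$. It equals $(Gb-1)/(2p-1)$ if $p\ne1/2$, and $G-1$ if $p=1/2$. This walk is absorbed without returning to 1 with probability $\beta=1-ph_2$. We have $\beta\ge1/2$, because $h_2\le\min\{1,r\}$. By the Markov property, the expected time until it returns or is absorbed is $\beta m$.

Let $v=\max\{f,b\}$. The policy described in Section I is optimal [1, Theorem 2], and its value function is
$$V^*(0)=0,\qquad V^*(s)=1-h_s(1-v)\quad(1\le s\le G).$$

### C. Online Learning in the GRBP

A learner may randomize and may use the whole history, including the current round. Its regret is
$$R(T)=T\sum_s q(s)V^*(s)-\mathbb E[\text{number of wins in rounds }1,\dots,T].$$
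In these rounds, let $N_F$ and $N_C$ count the uses of the two actions, $N_{1,C}$ the uses of $C$ in state 1, and $t_T$ the visits to state 1.

**Lemma 1.** *For every learner, $R(T)$ is nondecreasing and*
$$R(T)\ge(b-f)_+\,\mathbb EN_F+\beta(f-b)_+\,\mathbb EN_{1,C}. \tag{2}$$
*If the learner uses $F$ only in state 1, then (2) is an equality, $\mathbb Et_T\le2hT$, and $R(T)\le hT\Delta$.*

*Proof.* Define the gap of an action in state $s$ as $V^*(s)$ minus the expected value of $V^*$ after that action. Round lengths have geometric tails under every learner. Hence, by telescoping, $R(T)$ is the expected sum of the gaps of the actions taken.

The gap of $C$ is zero for $s\ge2$. In state 1 it is $v-p(1-h_2(1-v))=\beta(v-b)$, since $b=p(1-h_2(1-b))$. The gap of $F$ is $V^*(s)-f\ge v-f$, with equality in state 1. This proves monotonicity, (2) and the equality case.

If $F$ is used only in state 1, a round reaches that state with probability $h$. Each visit is followed by another in the same round with probability at most $1-\beta$. Thus $\mathbb EN_F\le hT$ and $\mathbb EN_{1,C}\le\mathbb Et_T\le hT/\beta$. ∎

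## IV. Form of the Decision Boundary

The two regions are separated by the curve $f=B(p)$. We first bound the effect of an error in $p$ on $B(p)$. Put
$$w(u)=\frac1G+|2u-1|,\qquad M(p,u)=\frac{w(p)+|p-u|}{(p-u)^2}.$$

**Lemma 2.** *For distinct $p,u\in(0,1)$,*
$$M(p,u)\lesssim\frac{\max\{B(p),B(u)\}}{(B(p)-B(u))^2}.$$

*Proof.* We first show that $w(p)B'(p)^2/B(p)\le256$ for all $p$. Differentiation gives
$$B'(p)=\frac{\sum_{i=1}^{G-1}ir^{i-1}}{p^2S_G^2}.$$

**Case (i): $p\ge1/2$.** Comparing coefficients shows that the numerator is at most $S_G^2$, so $B'(p)\le4$. By (1), $w(p)\le2B(p)$. The claim follows.

**Case (ii): $p<1/2$.** Put $x=1/r<1$. Then $B'(p)/B(p)\le G/(p(1-p))\le4G/x$. Also $w(p)\le1/G+1-x$, and (1) gives
$$B(p)=x^{G-1}B(1-p)\le x^{G-1}(1/G+1-x).$$
With $z=(G-3)(1-x)\ge0$, we obtain
$$\frac{w(p)B'(p)^2}{B(p)}\le16x^{G-3}\big(1+G(1-x)\big)^2\le16e^{-z}(4+z)^2\le256 .$$

Thus $(\sqrt B)'\le8w^{-1/2}$. We integrate this between $p$ and $u$, writing $\eta=|p-u|$. If $w(p)\ge4\eta$, then $w\ge w(p)/2$ on the interval. If $w(p)<4\eta$, we use the fact that $|2y-1|^{-1/2}$ has integral at most $2\sqrt\eta$ over any interval of length $\eta$. In both cases
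$$\big|\sqrt{B(p)}-\sqrt{B(u)}\big|\lesssim\frac{\eta}{\sqrt{w(p)+\eta}}=M(p,u)^{-1/2}.$$
Multiplying by $\sqrt{B(p)}+\sqrt{B(u)}$ and squaring proves the lemma. ∎

The difficulty of instances near the boundary will be governed by $hb$. The next lemma identifies its largest value. Put
$$\bar q(s)=q(s)\Big(1-\frac sG\Big),\qquad\kappa=\max_{1\le k<G}\frac1k\sum_{s\le k}\bar q(s).$$

**Lemma 3.** *For every $p$ we have $hb\le10\kappa$. For some $p$ we have $b\le1/2$ and $hb\ge\kappa/8$.*

*Proof.* Write
$$bh_s=\frac{\sum_{i=s-1}^{G-2}r^i}{\sum_{i=0}^{G-1}\sum_{j=0}^{G-2}r^{i+j}}.$$
If $r>1$, consider the terms of the denominator with $i+j\ge G-2$. If $r\le1$ and $s>G/2$, consider those with $i+j\le s-1$. In either case there are at least $G^2/8$ such terms, and each is at least as large as every term of the numerator. Hence $bh_s\le8(G-s)/G^2$. These states contribute at most $(8/G)\sum_s\bar q(s)\le8\kappa$ to $hb$.

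It remains to treat $r\le1$ and $s\le G/2$. Here $q(s)h_s\le2\bar q(s)r^{s-1}$. Summation by parts gives $\sum_s\bar q(s)r^{s-1}\le\kappa S_{G-1}\le\kappa/b$. These states therefore contribute at most $2\kappa$.

For the second claim, let $k$ attain the maximum defining $\kappa$, and choose $r=1-1/(6k)$. By (1), $1/(6k)\le b\le1/2$. For $s\le k$,
$$h_s\ge r^{s-1}\frac{G-s}{G-1}\ge\frac56\Big(1-\frac sG\Big).$$
Thus $hb\ge5\kappa/36\ge\kappa/8$. ∎

## V. An Online Learning Algorithm and Its Regret Analysis

### A. Optimism with Effective Sample Size

After $n$ uses of $C$, the estimate of $p$ has an error of about $n^{-1/2}$. At this distance, $M(p,u)=nw(p)+\sqrt n$. Lemma 2 suggests treating this quantity as the effective sample size for $b$. Our algorithm, *Optimism with Effective Sample Size* (OESS), uses it to set the confidence level for $C$.

Define
$$g(x)=\log(1+x)+3\log\big(1+\log(1+x)\big),$$
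$$U(x,n,z)=\max\{u\in[x,1]:n\,\mathrm{kl}(x,u)\le z\}.$$
The function $g$ is increasing and concave on $[0,\infty)$, and $g(x)\sim\log x$ at infinity. It also satisfies
$$g(x)\le4\log(1+x)\le4x,\qquad g(xy)\le g(x)+g(y). \tag{3}$$

**Algorithm 1: OESS** (input: $G$)

1. In every state $s\ge2$, always take $C$.
2. *First phase.* Take $F$ in state 1. End this phase after the first round $\sigma$ such that, for some $1\le k<G$,
$$\sum_{\rho\le\sigma}\Big(1-\frac{s^\rho}G\Big)\mathbb I(s^\rho\le k)\ge k .$$
3. *Second phase.* Discard all earlier data. At the $t$-th visit to state 1 in this phase, let $n_F,n_C$ be the numbers of uses of the two actions so far, in all states. Let $\hat f,\hat p$ be the corresponding sample means. Compute
$$\psi=n_Cw(\hat p)+\sqrt{n_C},$$
$$U_F(t)=U\big(\hat f,n_F,g(t/n_F)\big),\qquad U_C(t)=U\big(\hat p,n_C,g(t/\psi)\big).$$
An unused action has index 1. Take $F$ if $U_F(t)\ge B(U_C(t))$, and take $C$ otherwise.

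The first phase is needed only for minimax optimality at horizons $T<1/\kappa$.

### B. Regret Analysis

Lemmas 4–6 concern the second phase run on its own from round 1. We denote its regret by $R^0(T)$. We realize the successive outcomes of $C$ and $F$ as independent i.i.d. sequences, with sample means $\hat p_n$ and $\hat f_n$. Put $\psi_n=nw(\hat p_n)+\sqrt n$.

The first lemma bounds how often an index is too low.

**Lemma 4.** *For $0<y<f$ and $0<u<p$,*
$$\sum_{t\ge1}\Pr(U_F(t)<y)\lesssim\frac1{\mathrm{kl}(y,f)},\qquad\sum_{t\ge1}\Pr(U_C(t)<u)\lesssim M(p,u).$$

*Proof.* We prove the second bound first. Put
$$d=\mathrm{kl}(u,p),\qquad Y_n=n\,\mathrm{kl}(\hat p_n,u)\,\mathbb I(\hat p_n<u).$$
If $U_C(t)<u$ and $n_C=n$, then $n\ge1$ and $Y_n>g(t/\psi_n)$. The number of such $t$ is therefore at most $\sup_n\psi_ng^{-1}(Y_n)$. When $Y_n>0$, (A1) gives $2n|\hat p_n-u|\le\sqrt{2nY_n}$, so
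$$\psi_n\le\big(nw(u)+\sqrt n\big)\big(1+\sqrt{2Y_n}\big). \tag{4}$$

Fix integers $N\ge1$ and $k\ge0$, and let $Y=\max_{N\le n<2N}Y_n$. Split $[N,2N)$ into $k+1$ intervals $[n_i,n_{i+1})$ of equal length. Then $kn_i/n_{i+1}\ge k-1$. If $Y_n>k$ for some $n$ in the $i$-th interval, then $\hat p_n<p$, and (A2) gives $\mathrm{kl}(\hat p_n,p)\ge d+k/n_{i+1}$. By (A3) and a union bound,
$$\Pr(Y>k)\le(k+1)e^{1-k-Nd}.$$

If $z=g(x)$ and $\ell=\log(1+x)$, then $z\le4\ell$ and $x\le e^z(1+\ell)^{-3}$. Thus $g^{-1}(z)\le64e^z(1+z)^{-3}$. Since $g^{-1}(0)=0$,
$$\begin{aligned}
\mathbb E\big[(1+\sqrt{2Y})g^{-1}(Y)\big]&\le\sum_{k\ge0}\big(1+\sqrt{2k+2}\big)g^{-1}(k+1)\Pr(Y>k)\\
&\lesssim e^{-Nd}\sum_{k\ge0}(k+1)^{-3/2}\lesssim e^{-Nd}.
\end{aligned}$$
Using (4) and summing over $N=1,2,4,\dots$, we obtain
$$\sum_t\Pr(U_C(t)<u)\lesssim\sum_N\big(Nw(u)+\sqrt N\big)e^{-Nd}\lesssim\frac{w(u)}d+\frac1{\sqrt d}.$$
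This is $\lesssim M(p,u)$, because $d\ge2(p-u)^2$ and $w(u)\le w(p)+2|p-u|$.

For $F$, repeat the argument with $(f,y)$ in place of $(p,u)$ and $n$ in place of $\psi_n$. It gives $\sum_NNe^{-Nd}\lesssim1/d$ with $d=\mathrm{kl}(y,f)$. ∎

Next we relate steps to decisions. Divide the uses of $C$ into *segments*. A *paid* segment starts when $C$ is taken in state 1. A *free* segment starts when a round begins above state 1. A segment ends with the first step that enters $\{0,1,G\}$.

**Lemma 5.** *Let $\eta\in(0,1]$ and $a=w(p)+\eta$. There is a random variable $Z\ge0$ with $\mathbb EZ\le5/\eta$ such that the following holds almost surely for all $t$. If $n$ uses of $C$ and $k$ paid segments precede the $t$-th visit to state 1, then*
$$\max\{k,\ \varepsilon t/2\}\le12an+Z.$$

*Proof.* Let $k'$ be the number of free segments before this visit. We first show that
$$k+k'\le12an+Z_1,\qquad\mathbb EZ_1\le4/\eta, \tag{5}$$
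for one random variable $Z_1\ge0$ that works for all $t$. If $p<1/4$, then $k+k'\le n\le2an$, and we take $Z_1=0$.

Suppose that $p\ge1/4$. Define the potential
$$\Phi(0)=0,\qquad\Phi(s)=\frac{(s-1)(G-s)}{G-1}\quad(1\le s\le G).$$
It vanishes on $\{0,1,G\}$ and is at least $1/2$ elsewhere. Let $D_i\in[-1,1]$ be its change during the $i$-th use of $C$. Let $\bar D_i$ be the conditional mean of $D_i$, given the history up to that decision. In state 1, $\bar D_i=p\Phi(2)\ge1/8$. In a state $s\ge2$,
$$\bar D_i=\frac{(2p-1)(G-2s+1)-1}{G-1}\ge-\frac32w(p).$$
At a visit to state 1, all earlier segments are complete. Telescoping within each segment gives $\sum_{i\le n}D_i\le-k'/2$. Hence the martingale $\Gamma_n=\sum_{i\le n}(\bar D_i-D_i)$ satisfies
$$\frac k8+\frac{k'}2\le\frac32w(p)n+\Gamma_n .$$
By Hoeffding's lemma, $\exp(2\eta(\Gamma_n-\eta n))$ is a supermartingale. By (A4), (5) holds with $Z_1=8\sup_{n\ge0}(\Gamma_n-\eta n)$.

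Now put $\xi_j=\mathbb I(s^j\ge2)$ and $Z_2=\sup_{\rho\ge0}\sum_{j\le\rho}(\varepsilon/2-\xi_j)$. Since $\mathbb Ee^{\varepsilon/2-\xi_j}\le1$, (A4) gives $\mathbb EZ_2\le1$. If the $t$-th visit occurs in round $\rho$, then $\varepsilon\rho/2\le k'+Z_2$. Every visit is either the first in its round or the end of a paid segment, so $t\le\rho+k$. Therefore $\varepsilon t/2\le k+k'+Z_2$, and we take $Z=Z_1+Z_2$. ∎

For $f\ne b$, define the following quantities.

| | Exploration region, $f<b$ | No-exploration region, $f>b$ |
|---|---|---|
| $\bar R(T)$ | $\dfrac b\Delta\log\Big(1+\dfrac{hT\Delta^2}b\Big)$ | $\dfrac f\Delta\log\Big(1+\min\Big\{\dfrac{hT\Delta^2}f,\dfrac1\varepsilon\Big\}\Big)$ |
| $T_*$ | $T$ | $\min\{T,1/\varepsilon\}$ |
| $c_*$ | $\dfrac\Delta{\mathrm{kl}(f,b)}$ | $\dfrac\Delta{m\,\mathrm{kl}(p,B^{-1}(f))}$ |

In asymptotic statements, $G,p,f$ are fixed and $(q,T)$ ranges over any sequence with $T_*\to\infty$. Terms written $O(1)$ are bounded uniformly in $q$ and $T$.

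**Lemma 6.** *If $f\ne b$, then $R^0(T)\lesssim\bar R(T)$ and $R^0(T)\le(c_*+o(1))\log T_*$.*

*Proof.* Put $H=v/\Delta^2\ge1$. If $hT\le H$, the first claim follows from $R^0(T)\le hT\Delta$. If $hT>H$, then $\bar R(T)\ge\Delta H\log2$. For the first claim it therefore suffices to prove $R^0(T)\lesssim\Delta H+\bar R(T)$.

**Case (i): $f<b$.** Fix $f<x<y<b$ and $0<d\le\mathrm{kl}(x,y)$, and put $u=B^{-1}(y)$. Call visit $t$ *regular* if $U_C(t)\ge u$. By Lemmas 4 and 2, the expected number of other visits is $\lesssim b/(b-y)^2$.

Let $\Lambda$ be the last $n$ with $\hat f_n>x$, or 0 if there is none. By (A3), $\mathbb E\Lambda\le1/\mathrm{kl}(x,f)$. Suppose that $F$ is taken at a regular visit $t\le t_T$ with $n_F=n>\max\{\Lambda,1/d\}$. Then $U_F(t)\ge y$, so $nd\le g(t/n)\le g(t_Td)$. By Jensen's inequality and Lemma 1,
$$\mathbb EN_F\le1+\frac1{\mathrm{kl}(x,f)}+\frac{1+g(2hTd)}d+\frac{cb}{(b-y)^2},$$
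where $c$ is universal. Recall that $R^0(T)=\Delta\,\mathbb EN_F$.

For the first claim, take $x=f+\Delta/3$, $y=f+2\Delta/3$ and $d=1/(18H)$, and use (A1) and (3). For the second, take $d=\mathrm{kl}(x,y)$ and let $T\to\infty$. Then let $x\downarrow f$ and $y\uparrow b$.

**Case (ii): $f>b$.** Fix $y\in(b,f)$ and $\alpha\in(0,1/2]$. Put
$$u=B^{-1}(y),\quad\eta=u-p,\quad a=w(p)+\eta,\quad M=\frac a{\eta^2},\quad d=\mathrm{kl}(p+\alpha\eta,u).$$
Then $M=M(p,u)\ge1/\eta\ge1$ and $d\ge\eta^2/2$. Now call visit $t$ *regular* if $U_F(t)\ge y$. By Lemma 4, the expected number of other visits is $\lesssim1/\mathrm{kl}(y,f)$.

Let $\Lambda$ be the last $n$ with $|\hat p_n-p|>\alpha\eta$, or 0 if there is none. By (A1) and (A3), $\mathbb E\Lambda\le(\alpha\eta)^{-2}$. Suppose that $C$ is taken at a regular visit $t\le t_T$ with $n_C=n>\max\{\Lambda,\eta^{-2}\}$. Then $U_C(t)>u$, so
$$nd\le g(t/\psi_n). \tag{6}$$
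We also have $a\le w(\hat p_n)+3\eta$ and $\eta\sqrt n\ge1$. Consequently,
$$\psi_n\ge M/3,\qquad\psi_n\ge1/\eta,\qquad an\le3\eta\sqrt n\,\psi_n .$$
These inequalities and Lemma 5 give $t/\psi_n\le J\eta\sqrt n$, where
$$J=\min\Big\{\frac{3t_T}M,\frac{72+2\eta Z}\varepsilon\Big\},\qquad\mathbb EJ\le\min\Big\{\frac{6hT}M,\frac{82}\varepsilon\Big\}. \tag{7}$$
By (6), (3) and the AM–GM inequality,
$$nd\le g(J)+4\eta\sqrt n\le g(J)+\alpha nd+8/\alpha.$$
Thus, whenever $C$ is taken at a regular visit in the first $T$ rounds,
$$n_C\le n^*:=\Lambda+\eta^{-2}+\frac{g(J)+8/\alpha}{(1-\alpha)d}.$$
Jensen's inequality gives
$$\mathbb En^*\le\frac{g(\mathbb EJ)}{(1-\alpha)d}+\frac{18}{\alpha^2\eta^2}. \tag{8}$$
Let $N'$ be the number of regular visits in these rounds at which $C$ is taken.

For the first claim, take $\alpha=1/2$ and $y=(b+f)/2$. The expected number of irregular visits is $\lesssim H$ by (A1). Lemma 5, applied at the last visit counted by $N'$, gives $N'\le1+12an^*+Z$. By (3), (7) and (8),
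$$\mathbb EN'\lesssim M+M\log\big(1+\min\{hT/M,\,1/\varepsilon\}\big).$$
The right side increases with $M$, and $M\lesssim H$ by Lemma 2. Since $R^0(T)=\beta\Delta\,\mathbb EN_{1,C}$, the first claim follows.

For the second claim, let $\tau_1,\tau_2,\dots$ be the lengths of the paid segments, continued by independent copies if necessary. By the strong Markov property, they are i.i.d. with mean $\beta m$. Put
$$Z_3=\sup_{k\ge0}\sum_{i\le k}\Big(1-\frac{\tau_i}{(1-\alpha)\beta m}\Big).$$
The summands are bounded above and have negative mean, so (A4) applies with a small enough $\lambda>0$. Hence $\mathbb EZ_3$ is finite, and it does not depend on $q$ or $T$.

At the last visit counted by $N'$, the earlier paid segments have total length at most $n^*$. Therefore $N'\le1+Z_3+n^*/((1-\alpha)\beta m)$. Since $\mathbb EJ\le82T_*$, (8) yields
$$R^0(T)\le\frac{\Delta\,g(82T_*)}{(1-\alpha)^2md}+O(1).$$
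Let $T_*\to\infty$, and then let $\alpha\downarrow0$ and $y\uparrow f$. ∎

We can now prove the main result. If $f=b$, OESS has zero regret by Lemma 1.

**Theorem 1.** *For all $G\ge3$, all $q$, all $p,f\in(0,1)$ and all $T\ge1$, OESS satisfies the following bounds.*

*(i) $R(T)\lesssim\min\{\kappa T,\sqrt{\kappa T}\}$.*

*(ii) If $f\ne b$, then $R(T)\lesssim\bar R(T)$. In particular, if $f>b$ and $q(1)<1$, then*
$$\sup_TR(T)\lesssim\frac f\Delta\log\Big(1+\frac1{1-q(1)}\Big).$$

*(iii) If $f\ne b$, then $R(T)\le(c_*+o(1))\log T_*$ as $T_*\to\infty$.*

*Proof.* We first bound the length $\sigma$ of the first phase. Let $k$ attain the maximum defining $\kappa$. The corresponding sum in Algorithm 1 has i.i.d. increments in $[0,1]$ with mean $k\kappa$, and it is at most $k+1$ up to round $\sigma$. Wald's identity gives $\mathbb E\sigma\le2/\kappa$.

We also have $\Pr(\sigma\le T)\le32\kappa T$. To prove this, we may assume that $\kappa T\le1/4$. For $j\ge0$, put
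$$X_j=\sum_{\rho\le T}(1-s^\rho/G)\,\mathbb I(s^\rho\le2^j).$$
Then $\operatorname{Var}X_j\le\mathbb EX_j\le\kappa T2^j\le2^{j-2}$. If $\sigma\le T$, then $X_j\ge2^{j-1}$ for some $j$. By Chebyshev's inequality, the $j$-th event has probability at most $16\kappa T2^{-j}$. Summing over $j$ proves the claim.

Each round of the first phase costs $h(b-f)_+$ in expectation, and the second phase starts afresh. Since $R^0$ is nondecreasing,
$$R(T)\le h(b-f)_+\min\{T,2/\kappa\}+\min\{1,32\kappa T\}\,R^0(T). \tag{9}$$
The first term vanishes if $f>b$. If $f<b$, Lemma 3 bounds it by $\min\{hT\Delta,20\}\lesssim\bar R(T)$. Parts (ii) and (iii) now follow from Lemma 6.

For (i), the first term of (9) is at most $\min\{10\kappa T,20\}$. It therefore suffices to prove $R^0(T)\lesssim1+\sqrt{\kappa T}$. Lemma 6 and $\log(1+x)\le\sqrt x$ give $R^0(T)\lesssim\sqrt{hvT}$. There are three cases.

- If $f\le2b$, then $hv\le20\kappa$ by Lemma 3.
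- If $\varepsilon<1/2$, then $\kappa\ge q(1)(1-1/G)\ge1/3$, so $hv\le3\kappa$.
- If $f>2b$ and $\varepsilon\ge1/2$, then $f/\Delta\le2$, so $R^0(T)\lesssim\bar R(T)\le2\log3$.

Each case gives the required bound. ∎

### C. Lower Bounds

The lower bounds apply to learners that may know $q$ and may take $F$ in any state. Consider an instance $\theta_-$ in the exploration region and an instance $\theta_+$ in the no-exploration region, with the same $G$ and $q$. Write $R_\pm$ and $\Delta_\pm$ for their regrets and gaps.

By the chain rule, the relative entropy between the laws of the first $T$ rounds under $\theta=(p,f)$ and $\theta'=(p',f')$ is
$$I(\theta,\theta')=\mathbb E_\theta[N_C]\,\mathrm{kl}(p,p')+\mathbb E_\theta[N_F]\,\mathrm{kl}(f,f'). \tag{10}$$

**Lemma 7.** *Let $\lambda=h$ if the two instances have the same $p$, and $\lambda=q(1)$ otherwise. Suppose that $\lambda>0$. There are $\omega_\pm\in[0,1]$ such that*
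$$R_-(T)\ge\lambda T\Delta_-(1-\omega_-),\qquad R_+(T)\ge\tfrac12\lambda T\Delta_+\omega_+, \tag{11}$$
*and $\mathrm{kl}(\omega_\pm,\omega_\mp)\le I(\theta_\pm,\theta_\mp)$. Consequently, if $I$ is either of these two relative entropies,*
$$R_-(T)+R_+(T)\ge\tfrac14\lambda T\min\{\Delta_-,\Delta_+\}\,e^{-I}. \tag{12}$$

*Proof.* Suppose first that the instances share $p$. Condition on the history before round $\rho$, including the learner's random seed. Let $u_\rho$ be the conditional probability that the round reaches state 1 and that $C$ is taken at the first visit. Since $F$ ends the round, $u_\rho$ is the same function of the history under both instances.

Couple the round with an uninterrupted walk, which hits 1 before $G$ with probability $h$. On that event, the learner either takes $C$ at its first visit to state 1 or takes $F$. Hence $u_\rho\le\lambda$, and $F$ is taken with conditional probability at least $\lambda-u_\rho$.

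If the values of $p$ differ, let $u_\rho$ be the conditional probability that the round starts in state 1 with action $C$. The same properties hold with $\lambda=q(1)$.

In both cases, put $W=(\lambda T)^{-1}\sum_{\rho\le T}u_\rho\in[0,1]$ and $\omega_\pm=\mathbb E_{\theta_\pm}W$. Then (11) follows from (2) and $\beta\ge1/2$. Data processing, applied to a coin with bias $W$, gives the entropy bound. Finally, (A5) gives (12). ∎

For fixed $G$, call a learner *uniformly good* if $\sup_qR(T)=o(T^\nu)$ for every $(p,f)$ and every $\nu>0$. OESS is uniformly good by Theorem 1(ii). The same bound shows that it satisfies the hypothesis of part (ii) below with a universal $A$.

**Theorem 2.**

*(i) For every $G\ge3$, $q$ and $T$, every learner satisfies*
$$\sup_{p,f}R(T)\gtrsim\min\{\kappa T,\sqrt{\kappa T}\}.$$

*(ii) Let $b\le1/2$, $0<\Delta\le b/2$, $\theta_\pm=(p,b\pm\Delta)$ and $A\ge1$. Suppose that $R_\pm(T)\le A\sqrt{hbT}$ for all $T$, and put $x=hT\Delta^2/b$. Then*
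$$R_-(T)\ge\frac b{32\Delta}\log\frac x{64A^2}.$$
*If $x\ge5A^2$, then also*
$$R_+(T)\ge\frac{e^{-72A^2}}2\cdot\frac b\Delta .$$

*(iii) If $f\ne b$, every uniformly good learner satisfies $R(T)\ge(c_*-o(1))\log T_*$ as $T_*\to\infty$.*

*Proof.* For a pair of instances as in (ii), (A1) gives $\mathrm{kl}(b-\Delta,b+\Delta)\le16\Delta^2/b$. By (10) and (2), every learner satisfies
$$I:=I(\theta_-,\theta_+)\le16\Delta R_-(T)/b. \tag{13}$$

**(i)** Choose $p$ as in the second part of Lemma 3, and put $\Delta=\min\{b/2,\sqrt{b/(hT)}\}$. If $I\ge1$, then (13) gives $R_-(T)\ge b/(16\Delta)\ge\sqrt{hbT}/16$. If $I<1$, then (12) gives
$$R_-(T)+R_+(T)\ge\frac1{4e}\min\big\{hbT/2,\sqrt{hbT}\big\}.$$
The claim follows from $hb\ge\kappa/8$.

**(ii)** The hypothesis reads $R_\pm(T)\le A\sqrt x\,b/\Delta$. By (12) and (13),
$$2A\sqrt x\ge\frac x4\exp\big(-16\Delta R_-(T)/b\big),$$
which is the first bound.

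Since $h\Delta^2/b\le1$, some horizon has $4A^2\le x\le5A^2$. At that horizon, (11) gives $\omega_-\ge1/2$, and (13) gives $I\le36A^2$. By (A5), $I\ge\frac12\log(1/\omega_+)-\log2$, so $\omega_+\ge e^{-72A^2}/4$. The second bound follows from (11) and the monotonicity of regret.

**(iii)** Suppose that $f<b$, and compare $\theta=(p,f)$ with $\theta'=(p,f')$, where $f'>b$. Here $\lambda=h\ge h_{G-1}>0$ for every $q$. Uniform goodness, (12), (10) and (2) give
$$(1-o(1))\log T\le I(\theta,\theta')\le R(T)\,\mathrm{kl}(f,f')/\Delta .$$
Letting $f'\downarrow b$ proves the claim.

Suppose that $f>b$, and compare $\theta$ with $\theta'=(p',f)$, where $p'>B^{-1}(f)$. Work at the horizon $T'=\lfloor T_*\rfloor$, so that $\varepsilon T'\le1$. Once $T_*\ge2$, we have $\lambda=q(1)\ge1/2$.

A paid segment has conditional mean length at most $\beta m$, since taking $F$ can only shorten it. A free segment has conditional mean length at most some $L<\infty$ that depends only on $G$ and $p$. Thus, by (2),
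$$\mathbb E_\theta N_C\le\beta m\,\mathbb E_\theta N_{1,C}+\varepsilon T'L\le mR(T')/\Delta+L.$$
Uniform goodness, (12) and (10) now give
$$(1-o(1))\log T'\le\big(mR(T')/\Delta+L\big)\,\mathrm{kl}(p,p').$$
Use $R(T)\ge R(T')$, and let $p'\downarrow B^{-1}(f)$. ∎

Parts (i) of the two theorems determine the minimax regret up to a universal factor. Parts (iii) show that OESS has regret $(c_*+o(1))\log T_*$, and that no uniformly good learner has a smaller constant.

## VI. Numerical Examples

The values in this section are evaluations of the formulas above; no simulations are involved. The table shows how strongly the minimax regret depends on the initial distribution.

| Initial state | $\kappa$ | Order of the minimax regret for $T\ge1/\kappa$ |
|---|---|---|
| Always $1$ | $1-1/G$ | $\sqrt T$ |
| Uniform | $1/G$ | $\sqrt{T/G}$ |
| Always $s$ | $1/s-1/G$ | $\sqrt{T(G-s)/(sG)}$ |
| Always $G-1$ | $1/(G(G-1))$ | $\sqrt T/G$ |

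Consider also the treatment example of [1] with $G=4$, uniform $q$, $p=0.65$ and $f=0.3$. Here $b\approx0.504$, $\Delta\approx0.204$ and $h\approx0.537$. The coefficient of $\log T$ in [1, Theorem 3] exceeds $6/(h\Delta^2)>268$. The optimal coefficient, which OESS attains, is $c_*\approx2.39$.

## VII. Conclusion

We gave one algorithm for the GRBP that needs no tuning and is minimax optimal for every number of states, initial distribution and horizon. It has bounded regret whenever $f>b$ and $q(1)<1$, and it attains the exact logarithmic constant in every other case with $f\ne b$. We did not optimize the universal constants. The finite-time lower bounds of Theorem 2(ii) cover $b\le1/2$ and $\Delta\le b/2$, and the exact joint dependence of the bounded regret on $G$ and $q$ remains open.

## References

[1] N. Akbarzadeh and C. Tekin, "Gambler's ruin bandit problem," arXiv:1605.06651, 2016.

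[2] N. Akbarzadeh, "Online learning in structured Markov decision processes," M.S. thesis, Bilkent University, 2017.

[3] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 1, 3rd ed., ch. XIV. Wiley, 1968.

[4] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[5] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko and A. Lazaric, "Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret," arXiv:2104.11186, 2021.

[6] G. Zamir, V. Boone, M. Zurek and Y. Chen, "Closing the log gap: Minimax-optimal regret for episodic RL," arXiv:2610.40165, 2026.

[7] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[8] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, 1987.

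[9] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," arXiv:1102.2490, 2011.

[10] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[11] P. Ménard and A. Garivier, "A minimax and asymptotically optimal algorithm for stochastic bandits," arXiv:1702.07211, 2017.

[12] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," arXiv:1411.2919, 2014.

[13] R. Combes, S. Magureanu and A. Proutiere, "Minimal exploration in structured stochastic bandits," arXiv:1711.00400, 2017.

[14] K.-S. Jun and C. Zhang, "Crush optimism with pessimism: Structured bandits beyond asymptotic optimality," arXiv:2006.08754, 2020.

[15] R. Degenne, E. Garcelon and V. Perchet, "Bandits with side observations: Bounded vs. logarithmic regret," arXiv:1807.03558, 2018.

[16] S. Bubeck, V. Perchet and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," arXiv:1302.1611, 2013.

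[17] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, 2019.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix: Standard Inequalities

We use the following known facts; see [11], [17], [18].

**(A1)** For $x\in[0,1]$ and $y\in(0,1)$,
$$\max\Big\{2,\frac1{2\max\{x,y\}}\Big\}(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$

**(A2)** If $x\le y\le z$, then $\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,z)$.

**(A3)** (Maximal Chernoff bound.) Let $\hat\mu_n$ be the sample means of i.i.d. Bernoulli variables with mean $\mu$. For real $N,z>0$,
$$\Pr\big(\exists n\ge N:\ \hat\mu_n\le\mu,\ \mathrm{kl}(\hat\mu_n,\mu)\ge z\big)\le e^{-Nz}.$$
The same bound holds with $\hat\mu_n\ge\mu$.

**(A4)** (Ville's inequality.) If $X_0=0$, $\lambda>0$ and $e^{\lambda X_n}$ is a supermartingale, then $\Pr(\sup_nX_n\ge z)\le e^{-\lambda z}$. Hence $\mathbb E\sup_nX_n\le1/\lambda$.

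**(A5)** For $x,y\in[0,1]$,
$$1-x+y\ge\tfrac12e^{-\min\{\mathrm{kl}(x,y),\,\mathrm{kl}(y,x)\}},\qquad\mathrm{kl}(x,y)\ge x\log(1/y)-\log2 .$$
The first of these is the Bretagnolle–Huber inequality.
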